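# Bounding Attention Entropy by Shifting the Logits Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Low attention entropy is a warning sign in Transformer training. Zhai et al. (2023) gave a tight lower bound on this entropy in terms of the spectral norms of the weights and the input, using a case analysis of the stationary points of a Lagrangian. We give a short, direct proof of the same theorem. Adding a constant to all logits leaves the softmax unchanged, and we do so twice. After each shift we sum one elementary inequality over the coordinates. The argument covers every sequence length and every value of the norms, and it identifies all cases of equality. We also construct inputs and weights that attain the bound.

**Keywords:** Transformers, self-attention, softmax, entropy, spectral norm, sharp inequalities

## 1 Introduction

An attention layer (Vaswani et al., 2017) turns each row of a matrix of logits into a probability distribution. Zhai et al. (2023) observed that unstable training often coincides with these distributions becoming nearly deterministic, which they named *entropy collapse*. Their remedy, $\sigma$Reparam, controls the spectral norms of the weights. Their main theorem motivates it by giving the least entropy that a row can have when the norms are prescribed.

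The theorem comes down to the following fact. Over a Euclidean ball of logits centered at the origin, the softmax entropy is smallest at a *spike*, a vector with one large coordinate and all the others equal. The minimization is not convex, and an approach through stationary points has to answer two questions: 1) Why does a minimizer take only two values? 2) Why does the larger value occur only once?

We avoid both questions by comparing an arbitrary logit vector directly with the spike $(\delta,0,\dots,0)$, for the appropriate $\delta$. There are two steps:

1. Shift the logits to have the same **sum** as the spike. Their partition function is then at most that of the spike.
2. Shift them upward to have the same **partition function** as the spike. Their mean under the softmax is then at most that of the spike, and this is the entropy bound.

The only calculus needed is the monotonicity of two explicit functions of one variable. Each is verified by a one-line identity.

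## 2 Related Works

The theorem is due to Zhai et al. (2023). They derive the Lagrange equations, rule out vanishing coordinates, normalize signs, and use the monotone branches of an auxiliary function to reduce to vectors with two distinct values. They then take the larger value to occur once, without comparing this choice with the other multiplicities. Huang et al. (2025) follow the same analysis to bound the entropy of a language model's output. We know of no other proof. Ours uses no minimizer and no multipliers, and the question of multiplicities does not arise.

Extremizers with all but one coordinate equal are common in symmetric inequalities. The equal variable method of Cîrtoaje (2007) is a general way to obtain them. We use no reduction of this kind.

Our two scalar inequalities are known. The first is the standard quadratic bound on $e^t-1-t$ behind the tail inequalities of Bennett (1962) and Freedman (1975). Our first step amounts to Bennett's bound on an exponential moment, combined with Samuelson's (1968) bound on the largest member of a sample. The second scalar inequality is, after the substitution $z=e^t$, the one that Sason and Verdú (2016) use to compare $D(P\|Q)$ with $D(Q\|P)$ when the likelihood ratio is bounded (Theorem 7 of the arXiv version). They call the technique of summing such pointwise bounds *functional domination*. We prove both inequalities in full. Our contribution is the pair of shifts that chains them together without loss.

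## 3 Method

### 3.1 Attention Entropy

Fix $T\ge2$, an input $X\in\mathbb R^{T\times d}$, and key and query matrices $W_K,W_Q\in\mathbb R^{d\times n_a}$. The logits, the attention matrix and the entropy of row $i$ are

$$
a=XW_KW_Q^\top X^\top,\qquad A_{i,j}=\frac{e^{a_{i,j}}}{\sum_k e^{a_{i,k}}},\qquad \mathrm{Ent}(A_i)=-\sum_j A_{i,j}\log A_{i,j}.
$$

Sums run from $1$ to $T$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector.

**Theorem 3.1** (Attention entropy lower bound; Zhai et al., 2023). *Put $\sigma=\|W_KW_Q^\top\|_2$, $\sigma_x=\|XX^\top\|_2$, $s=\sigma\sigma_x$ and $\beta=\exp\big(-s\sqrt{T/(T-1)}\big)$. Every row $i$ satisfies*

$$
\mathrm{Ent}(A_i)\ \ge\ \log\big(1+(T-1)\beta\big)+\frac{s\sqrt{T(T-1)}\,\beta}{1+(T-1)\beta}. \tag{1}
$$

*For every $T\ge 2$, every row $i$ and all prescribed $\sigma,\sigma_x\ge0$, equality holds for some $X,W_K,W_Q$.*

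It is convenient to set

$$
\delta=s\sqrt{\frac{T}{T-1}},\qquad Z=e^\delta+T-1 .
$$

Then $Z=e^\delta(1+(T-1)\beta)$ and $(T-1)\delta=s\sqrt{T(T-1)}$, so (1) is the same as

$$
\mathrm{Ent}(A_i)\ \ge\ \log Z-\frac{\delta e^\delta}{Z}. \tag{2}
$$

The right side is the softmax entropy of the spike $(\delta,0,\dots,0)$, and $Z$ is its partition function.

### 3.2 Two Shifts

The hypothesis controls a sum of terms $t^2$, while the entropy involves sums of terms $e^t$ and $te^t$. We link them through

$$
f(t)=e^t-1-t,\qquad g(t)=te^t-e^t+1 .
$$

Note that $f(t)>0$ for $t\neq0$, and that $f$ is strictly increasing on $[0,\infty)$.

**Proposition 3.2.** *For $\delta>0$ and all real $t\le\delta$,*

$$
\frac{g(t)}{g(\delta)}\ \le\ \frac{f(t)}{f(\delta)}\ \le\ \frac{t^2}{\delta^2}. \tag{3}
$$

*The denominators are positive, and both inequalities are strict unless $t\in\{0,\delta\}$.*

We read (3) from right to left, using one inequality after each shift. Both are equalities at $0$ and $\delta$, the two values of the spike, which is why the resulting bound is sharp. Appendix A contains the proofs of both statements.

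## 4 Conclusion

The attention entropy lower bound follows from the shift invariance of the softmax and the scalar chain (3). Like the original theorem, the tightness statement concerns a single row. The bound passes to the average entropy over rows, but we do not claim that it is tight for that average.

## Appendix A: Proof of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** Let $u$ be row $i$ of $a$, and let $\bar u$ be the average of its coordinates. Then $\|u\|\le\|a\|_2\le\sigma\|X\|_2^2=s$. If $s=0$, both sides of (2) equal $\log T$, so assume $s>0$.

*First shift.* Put $y_j=u_j-\bar u+\delta/T$. Then $\sum_j y_j=\delta$ and

$$
\sum_j y_j^2=\|u\|^2-T\bar u^2+\frac{\delta^2}{T}\ \le\ s^2+\frac{\delta^2}{T}=\delta^2. \tag{4}
$$

In particular, every $y_j\le\delta$. Summing the right inequality of (3) gives $\sum_j f(y_j)\le f(\delta)$. Since $\sum_j y_j=\delta$, this says that $\sum_j e^{y_j}\le Z$.

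*Second shift.* We can therefore choose $c\ge0$ so that $x_j=y_j+c$ satisfies $\sum_j e^{x_j}=Z$. Then

$$
\sum_j f(x_j)=Z-T-(\delta+Tc)=f(\delta)-Tc\ \le\ f(\delta). \tag{5}
$$

As $f\ge0$, each $f(x_j)$ is at most $f(\delta)$, so every $x_j\le\delta$. Summing the left inequality of (3) gives $\sum_j g(x_j)\le g(\delta)$. Since $\sum_j e^{x_j}=Z$, this says that $\sum_j x_je^{x_j}\le\delta e^\delta$.

Because $x$ is a shift of $u$, we have $A_{i,j}=e^{x_j}/Z$. Hence

$$
\mathrm{Ent}(A_i)=\log Z-\frac1Z\sum_j x_je^{x_j}\ \ge\ \log Z-\frac{\delta e^\delta}{Z},
$$

which is (2).

*Tightness.* The vector $v=\sqrt{T/(T-1)}\,(\mathbf e_1-\mathbf 1/T)$ has norm one, and $sv$ is a shift of $(\delta,0,\dots,0)$. Choose $P\in\mathbb R^{T\times2}$ with orthonormal columns whose span contains $\mathbf e_i$ and $v$, and set

$$
X=\sqrt{\sigma_x}\,P,\qquad W_K=\sigma P^\top\mathbf e_i,\qquad W_Q=P^\top v .
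$$

Then $\|XX^\top\|_2=\sigma_x$, $\|W_KW_Q^\top\|_2=\sigma$ and $a=s\,\mathbf e_iv^\top$. Row $i$ of $a$ is $sv$, so (2) holds with equality. Padding with zeros gives an example for any $d\ge2$ and $n_a\ge1$. $\square$

**Proof of Proposition 3.2.** All three terms of (3) vanish at $t=0$. Both $f(t)$ and $g(t)$ equal $t^2/2+O(t^3)$, so the ratios $f(t)/t^2$ and $g(t)/f(t)$ extend continuously to $0$, with values $1/2$ and $1$. Both ratios are strictly increasing on $\mathbb R$. For the first, this follows from Taylor's formula:

$$
\frac{f(t)}{t^2}=\int_0^1(1-r)e^{rt}\,dr .
$$

For the second, the numerator of the derivative at $t\ne0$ is

$$
g'(t)f(t)-g(t)f'(t)=(e^t-1)^2-t^2e^t=e^t\big(4\sinh^2(t/2)-t^2\big)>0 .
$$

In particular, $g(\delta)>f(\delta)>0$. Comparing each ratio at $t$ and at $\delta$ gives (3), strictly when $t<\delta$ and $t\neq0$. $\square$

**Remark** (Cases of equality). Suppose that $s>0$ and that (1) is an equality. Then $\sum_j g(x_j)=g(\delta)$, so (3) and (5) force $c=0$ and $\sum_j f(y_j)=f(\delta)$. By (3) and (4), this forces $\bar u=0$ and $y_j\in\{0,\delta\}$ for all $j$. Since $\sum_j y_j=\delta$, the logit rows attaining the bound are exactly $u=\delta(\mathbf e_k-\mathbf 1/T)$ for $k=1,\dots,T$.
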